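# The Effect of Density Ratio Estimation for Almost Every Covariate Shift: Sharp Orders and Fast Rates for VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step covariate shift adaptation estimates the density ratio and then minimizes an importance weighted risk. A ratio error $\epsilon_1$ can cost excess risk of order $\epsilon_1$, and known improvements assume correct specification or curvature of the risk. We prove that a curvature condition holds automatically for almost every test distribution.

Fix any training distribution and any class of classifiers of VC dimension $d\ge1$, and consider density ratios bounded above and away from zero. For almost every such ratio, in the sense of prevalence in $L_\infty$, an arbitrary $L_2$ error $\epsilon_1$ adds $\mathcal O(\epsilon_1^\rho)$ to the excess 0-1 risk, for every $\rho\in(1,1+1/d)$. Under Massart noise and with bounded estimated weights, the whole procedure has excess risk $\mathcal O(\epsilon_1^\rho+(\log n/n)^{\rho/2})$, even if the Bayes classifier lies outside the class. The constants depend on the test distribution. For each $d$ we construct a class on which the order $1+1/d$ cannot be raised, and on which no proper learner that sees only samples has an almost-everywhere rate exponent above $\frac12+\frac1{2d}$.

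Smooth parametric models attain every order below two. Any bounded loss and hypothesis class attain order two almost everywhere if the ratio and its estimate lie in a fixed finite-dimensional space. The argument also applies without shift or noise conditions: for almost every distribution, empirical risk minimization over a VC class converges at rate $n^{-1/2-1/(2d)+o(1)}$.

## 1 Introduction

A learner is often trained on one population and used on another. Under *covariate shift*, the two populations share the conditional law of the label but have different instance distributions (Shimodaira, 2000). The usual correction has two steps. One estimates the ratio of the test and training densities, and then runs *importance weighted empirical risk minimization (IWERM)* with the estimated ratio as weights.

Yu, Zhou & Liu (2026) ask how much the error of the first step costs in the second. Using orthogonal statistical learning (Foster & Syrgkanis, 2023), they obtain a fourth-order effect under a *derivative vanishing* property. They verify this property for the square loss when the hypothesis class contains the regression function. They leave open the logistic loss, the hinge loss and more complex classes.

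Derivative vanishing is unlikely to reach much further. The weighted risk is linear in the weights. If its mixed derivative vanishes in a dense set of weight directions, the best hypothesis must be stationary for the conditional risk at almost every instance, which is a form of correct specification. Importance weighting matters most when the model is misspecified. In that case even a class of VC dimension one can have a test distribution at which no order above one holds (Remark 2).

Such examples rely on finely balanced near-ties between distant hypotheses. We therefore ask: *what is the effect of density ratio estimation error for a typical test distribution, with no assumption of correct specification, convexity or curvature?*

We show that, outside a negligible set of test distributions, the excess risk grows polynomially with the distance from the optimum. For the 0-1 loss and VC dimension $d$, this gives every order below $1+1/d$. Under Massart noise, the same growth gives the second step a rate polynomially faster than $n^{-1/2}$. The proof combines a dimension-free Gaussian isolation inequality with an induction over scales.

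The paper makes three contributions. (1) We prove an almost-everywhere growth theorem for bounded losses with polynomial covering and approximation numbers, and deduce higher-order bounds for the 0-1, hinge, logistic and square losses (Theorems 1 and 2). (2) We obtain almost-everywhere fast rates without correct specification, under a noise condition for covariate shift and without one when the joint law varies. We show that the exponents cannot be raised for VC classes and proper learners (Theorems 3 and 4, Corollary 2). (3) For finite-dimensional ratio models, we give an explicit second-order bound that needs no complexity assumption on the hypothesis class (Theorem 5).

## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 describes the two-step procedure, and Section 2.3 defines "almost every".

### 2.1 Notation

Let $\mathcal D_s$ be the training distribution on $\mathcal Z=\mathcal X\times\{0,1\}$, with instance marginal $P$ and $\eta(x)=\mathbb P(y=1\mid x)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, $\|\cdot\|_p$ for the norm of $L_p(P)$, and $|\cdot|$ for the Euclidean norm.

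For $h$ in the hypothesis class $\mathcal H$, put
$$\ell_h(x,y)=\ell(h(x),y)\in[0,1],\qquad f_h(x)=\mathbb E[\ell_h(x,y)\mid x].$$
Any bounded loss can be rescaled to this range. Let $\mathcal F$ be the closure of $\{f_h:h\in\mathcal H\}$ in $L_2(P)$. We make the usual measurability assumptions on learners and on suprema of empirical processes. Constants $c,C>0$ may change from line to line.

### 2.2 Two-Step Covariate Shift Adaptation

The test distribution has the same $\eta$ and has instance marginal $g_0P$. The weighted risk and the excess test risk are
$$\tilde L(h,g)=\mathbb E_{\mathcal D_s}[g\,\ell_h]=\langle g,f_h\rangle,\qquad \mathcal E(h)=\tilde L(h,g_0)-\inf_{h'\in\mathcal H}\tilde L(h',g_0).$$

**Algorithm 1** (the meta-algorithm of Yu, Zhou & Liu, 2026).

1. Divide the labeled training sample into $S_{s1}$ and $S_{s2}$.
2. Compute a ratio estimate $\hat g\in L_2(P)$ from $S_{s1}$ and an unlabeled test sample.
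3. Run IWERM on $S_{s2}$ with weights $\hat g$, and output $\hat h\in\mathcal H$.

**Definition 1** (Errors of the two steps). *Set* $\epsilon_1=\|\hat g-g_0\|$ *and* $\epsilon_2=\tilde L(\hat h,\hat g)-\inf_{h\in\mathcal H}\tilde L(h,\hat g)$.

### 2.3 Almost Every Target

Let $\mathcal G$ be either $L_\infty(P)$ or a separable reproducing kernel Hilbert space (RKHS) with a bounded kernel. A *target* is a function $g\in\mathcal G$ with positive essential infimum, and its density ratio is $g_0=g/\mathbb E_Pg$. The targets form an open subset of $\mathcal G$, which we assume is nonempty.

We use the standard infinite-dimensional analogue of Lebesgue null sets (Christensen, 1972; Hunt, Sauer & Yorke, 1992).

**Definition 2** (Prevalence). *A Borel set* $\mathcal N\subset\mathcal G$ *is shy if there is a compactly supported random element* $U$ *of* $\mathcal G$, *called a probe, such that* $\mathbb P(g+U\in\mathcal N)=0$ *for every* $g\in\mathcal G$. *Subsets of such sets are also shy. A property holds for almost every target if the targets violating it form a shy set.*

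Shy sets have empty interior and are closed under countable unions. In finite dimension they are exactly the Lebesgue null sets.

## 3 Main Results

Our first assumption says that the model has finite capacity.

**Assumption 1** (Polynomial covering). *There are* $A\ge2$ *and* $V\ge1$ *such that* $\{\ell_h\}$ *has an* $s$-*cover in* $L_2(\mu)$ *of size at most* $(A/s)^V$, *for all* $s\in(0,1]$ *and all probability measures* $\mu$.

The exponent $V$ affects only constants. The order of the effect is set by the second assumption, which has one form for each choice of $\mathcal G$.

**Assumption 2** (Approximation exponent $d\ge1$). *One of the following holds.*

a. $\mathcal G=L_\infty(P)$. *For every* $s\in(0,1]$ *and every set* $B$ *with* $P(B)>0$, *some subspace of* $L_2(P(\cdot\mid B))$ *of dimension at most* $As^{-2d}$ *is within distance* $s$ *of every* $f_h$.

b. $\mathcal G$ *is an RKHS. For every* $s\in(0,1]$ *there are* $e_1,\dots,e_N\in\mathcal G$, *orthonormal in* $L_2(P)$, *with* $\sum_i\|e_i\|_{\mathcal G}^2\le As^{-2d}$, *whose span is within* $L_2(P)$-*distance* $s$ *of every* $f_h$.

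**Theorem 1.** *Under Assumptions 1 and 2, the following holds for almost every target. There is* $f^\star\in\mathcal F$ *such that, for every* $\kappa>d+1$ *and some* $c>0$,
$$\langle g_0,f-f^\star\rangle\ge c\,\|f-f^\star\|^\kappa\qquad\text{for all }f\in\mathcal F.\tag{1}$$
*Consequently, for every* $\rho\in(1,1+1/d)$ *there is* $C$ *such that, for all* $\hat g\in L_2(P)$ *and* $\hat h\in\mathcal H$,
$$\mathcal E(\hat h)\le C\epsilon_1^{\rho}+2\epsilon_2.\tag{2}$$

*Proof of Theorem 1.* See Appendices A and B. □

**Remark 1.** The exceptional set depends on $\mathcal D_s$, $\ell$, $\mathcal H$ and $\mathcal G$, but not on the algorithms or the samples. The constant $C$ depends on the target. "Almost every" is relative to $\mathcal G$. Smooth ratios may form a shy subset of $L_\infty$, which is why we include case b.

**Remark 2.** Exceptional targets exist. Take points $a_l,b_l$ with labels $1,0$ and masses $m_l=4^{-l}$ and $m_l+m_l^l$, and put the remaining mass on one more point. Let $\mathcal H=\{0\}\cup\{\mathbb I_{\{a_l,b_l\}}:l\ge1\}$, with the 0-1 loss and $g_0=1$. Raising the weight of $a_l$ by $2m_l^{l-1}$ makes $\mathbb I_{\{a_l,b_l\}}$ the minimizer. Then $\epsilon_2=0$, $\epsilon_1=2m_l^{l-1/2}$ and $\mathcal E=m_l^l$, so (2) fails for every $\rho>1$.

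### 3.1 Common Losses Satisfy Assumptions 1 and 2

**Lemma 1.**

1. *The 0-1 loss with a class of VC dimension* $d\ge1$ *satisfies Assumptions 1 and 2a with this* $d$.
2. *Let* $\mathcal H$ *be parametrized by a subset of a cube in* $\mathbb R^k$. *Suppose that* $w\mapsto\ell(h_w(x),y)$ *has derivatives up to order* $r\ge1$ *on the cube, bounded uniformly in* $(w,x,y)$. *For* $r=1$, *a uniform Lipschitz bound suffices. Then Assumptions 1 and 2a hold with* $d=\max\{1,k/(2r)\}$.
3. *Let* $P$ *have a density on* $[0,1]^D$ *bounded above and away from zero, and let* $\mathcal G$ *be the Sobolev space* $H^\alpha$ *with* $\alpha>D/2$. *If* $\{f_h\}$ *is bounded in* $H^\beta$ *for some* $\beta>0$, *then Assumption 2b holds with* $d=\max\{1,(\alpha+D/2)/\beta\}$.

*Proof of Lemma 1.* See Appendix C. □

Items 1 and 2 allow any training distribution. Item 2 gives $d=1$, and hence every order below two, for the square and logistic losses with a sigmoid model or a fixed network with smooth activations, when inputs and parameters are bounded. For the hinge loss or ReLU networks with $k\ge2$ parameters, it gives every order below $1+2/k$. Linear predictors with the hinge loss do better.

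**Theorem 2.** *Let* $P$ *have a Lebesgue density on a bounded subset of* $\mathbb R^k$, *and suppose* $P(\eta\notin\{0,\frac12,1\})>0$. *Take the hinge loss,* $\mathcal H=\{x\mapsto w^\top x:|w|\le1\}$ *and* $\mathcal G=L_\infty(P)$. *Then (2) holds with* $\rho=2$ *for almost every target.*

*Proof of Theorem 2.* See Appendix D. □

Order two cannot be exceeded in general. With the square loss, constant predictors and $\mathbb E_P\hat g=1$, the minimizer of $\tilde L(\cdot,\hat g)$ has excess risk $\langle\hat g-g_0,\eta\rangle^2$.

Yu, Zhou & Liu (2026) measure the ratio error in $L_4$. For classification, stronger norms give higher orders. We say that *Massart noise* holds if $|2\eta-1|\ge b$ almost surely, for some $b>0$. This includes deterministic labels, and it does not require the Bayes classifier to belong to $\mathcal H$.

**Corollary 1.** *Take the 0-1 loss, VC dimension* $d\ge1$, *Massart noise and* $\mathcal G=L_\infty(P)$. *For almost every target, every* $p\in[2,\infty)$ *and every*
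$$1<\rho<\rho_{d,p}:=\frac{d+1}{d-1+2/p},$$
*there is* $C$ *such that, for all* $\hat g$ *and* $\hat h$,
$$\mathcal E(\hat h)\le C\|\hat g-g_0\|_p^\rho+2\epsilon_2.\tag{3}$$

*Proof of Corollary 1.* See Appendix D. □

For $p=4$, the critical orders at $d=1,2,3$ are $4$, $2$ and $8/5$.

## 4 Effect of Density Ratio Estimation Error on the Learning Rate

We now bound the sampling error of the second step, show that the exponents are sharp, and turn to two standard ratio estimators.

### 4.1 Excess Risk Bound of IWERM

Covariate shift leaves the label noise unchanged, so a fast rate needs a condition on that noise.

**Assumption 3.** *There is* $B_0$ *such that* $\|\ell_h-\ell_{h'}\|_{L_2(\mathcal D_s)}\le B_0\|f_h-f_{h'}\|$ *for all* $h,h'\in\mathcal H$.

This holds for every loss when labels are deterministic. It holds for the 0-1 loss under Massart noise, because $f_h-f_{h'}=(1-2\eta)(h-h')$.

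**Theorem 3.** *Suppose Assumptions 1 to 3 hold and* $|\hat g|\le M$. *Let* $\hat h$ *minimize the weighted empirical risk on* $n=|S_{s2}|\ge2$ *examples to within* $1/n$. *For almost every target and every* $\rho\in(1,1+1/d)$, *there is* $C$, *independent of* $n$, $\delta$ *and* $\hat g$, *such that with probability at least* $1-\delta$,
$$\mathcal E(\hat h)\le C\left[\epsilon_1^\rho+\left(\frac{\log(n/\delta)}{n}\right)^{\rho/2}\right].\tag{4}$$

If the whole joint law varies, the noise condition can be dropped.

**Corollary 2.** *Let* $\mathcal D$ *be any distribution on* $\mathcal Z$, *and let* $(\ell,\mathcal H)$ *and* $d$ *be as in item 1 or 2 of Lemma 1. For almost every* $g\in L_\infty(\mathcal D)$ *with positive essential infimum and every* $\rho\in(1,1+1/d)$, *there is* $C$ *with the following property. Empirical risk minimization on* $n\ge2$ *examples from* $g\mathcal D/\mathbb E_{\mathcal D}g$ *has excess risk at most* $C(\log(n/\delta)/n)^{\rho/2}$ *under that distribution, with probability at least* $1-\delta$.

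*Proof of Theorem 3 and Corollary 2.* See Appendix E. □

**Remark 3.** The almost-everywhere rate is thus $n^{-1/2-1/(2d)+o(1)}$ for VC classes and $n^{-1+o(1)}$ for smooth parametric models. The first exponent also appears in discrepancy theory (Matoušek, 1995). There the sample is chosen carefully, whereas here it is i.i.d.

### 4.2 Sharpness of the Exponents

**Theorem 4.** *For every integer* $d\ge1$ *there are a training distribution with deterministic labels and a class* $\mathcal H$ *of VC dimension* $d$ *with the following properties, for the 0-1 loss and* $\mathcal G=L_\infty(P)$.

1. *If* $p\in[2,\infty)$ *and* $\rho>\rho_{d,p}$, *the targets for which (3) fails for every* $C$ *do not form a shy set.*
2. *Consider any learner that receives* $n$ *labeled examples from each of the training and test distributions and outputs* $\hat h_n\in\mathcal H$. *If* $\nu>\frac12+\frac1{2d}$, *the targets with* $\limsup_n n^\nu\,\mathbb E\,\mathcal E(\hat h_n)=\infty$ *do not form a shy set.*

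*Proof of Theorem 4.* See Appendix F. □

Since $\rho_{d,2}=1+1/d$, item 1 shows that Theorem 1 and Corollary 1 are sharp over classes of VC dimension $d$. Item 2 shows the same for Corollary 2. It also covers Algorithm 1 with any ratio estimator.

### 4.3 KLIEP and KuLSIF

KuLSIF fits the ratio in an RKHS, with regularization parameter $\lambda$. Under the conditions of Kanamori, Suzuki & Sugiyama (2012, Theorem 2), its error is $\epsilon_1=\mathcal O_P(\lambda^{1/2})$. If Assumptions 1 and 2b also hold, its contribution to (2) is $\mathcal O_P(\lambda^{\rho/2})$ for almost every target in that RKHS.

KLIEP (Sugiyama et al., 2008) fits a linear combination of basis functions. When the basis is fixed and its span contains the true ratio, Assumptions 1 and 2 are unnecessary. Let $\varphi_1,\dots,\varphi_N$ be orthonormal in $L_2(P)$, and write $g_\alpha=\sum_j\alpha_j\varphi_j$. With $\xi$ standard Gaussian, define
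$$\mathcal E_\alpha(h)=\tilde L(h,g_\alpha)-\inf_{h'}\tilde L(h',g_\alpha),\qquad W=\mathbb E\sup_{h}\langle g_\xi,f_h\rangle\le\frac{\sqrt N}2 .$$

**Theorem 5.** *Let the training distribution, the hypothesis class and the* $[0,1]$-*valued loss be arbitrary. Let* $\alpha=\bar\alpha+\sigma\xi$ *for any* $\bar\alpha\in\mathbb R^N$ *and* $\sigma>0$. *With probability at least* $1-\delta$, *simultaneously for all* $\alpha'\in\mathbb R^N$ *and* $h\in\mathcal H$,
$$\mathcal E_\alpha(h)\le\frac{2(W+1)}{\sigma\delta}\,\|g_{\alpha'}-g_\alpha\|^2+2\,\mathcal E_{\alpha'}(h).\tag{5}$$
*In particular, for Lebesgue-almost every* $\alpha$ *with* $g_\alpha\ge0$, *bound (2) holds with* $\rho=2$ *for* $g_0=g_\alpha/\mathbb E_Pg_\alpha$ *and all* $\hat g$ *in the span.*

*Proof of Theorem 5.* See Appendix G. □

A root-$n$ consistent estimate of the coefficients therefore contributes $\mathcal O_P(1/n)$ at almost every target in the model.

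## 5 Related Work

### 5.1 The Effect of Density Ratio Estimation Error

Our starting point is Yu, Zhou & Liu (2026), and our results differ from theirs in three ways. First, they assume derivative vanishing and strong convexity, while we derive a growth condition from the size of the class. Second, their bound holds at every target satisfying their assumptions, while ours holds at almost every target and allows misspecification. Third, their proof uses Taylor expansions, while ours uses random perturbations and so covers discontinuous losses.

Cortes et al. (2008) bound the effect of weight errors through the stability of kernel methods. Van der Laan (2026) gives a regret transfer bound for estimated weights and notes that weighted losses are orthogonal under realizability. Lee & Ma (2025) reduce the effect by adding an outcome model to the procedure. We leave the two-step procedure unchanged.

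### 5.2 Fast Rates

Under Assumption 3, inequality (1) is a Bernstein condition. That such conditions give fast rates is classical (Tsybakov, 2004; Massart & Nédélec, 2006; Bartlett & Mendelson, 2006), and Appendix E is the standard argument. Our contribution is that the condition holds almost everywhere, with a sharp exponent.

Noise conditions alone do not give fast rates under misspecification (Ben-David & Urner, 2014; Bousquet & Zhivotovskiy, 2021). Mendelson (2008) obtains fast rates for nonconvex classes when the regression target stays away from the targets with several best approximations. Hanneke & Xu (2025) allow distribution-dependent constants but require a rate to hold for every distribution. In that setting, empirical risk minimization over an infinite VC class guarantees only $o(n^{-1/2})$. Corollary 2 gains a polynomial factor by discarding a shy set.

### 5.3 Randomly Perturbed Minimization

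Small linear perturbations are known to create unique minimizers (Stegall, 1978). Quantitative discrete versions include the isolation lemma of Mulmuley, Vazirani & Vazirani (1987) and the winner gaps of Beier & Vöcking (2006). The qualitative part of Theorem 5 also follows from Alexandrov's theorem on convex functions.

Lemma 2 below adapts the Alexandrov–Bakelman–Pucci contact-set argument (see Caffarelli & Cabré, 1995) to Gaussian measure. Abernethy et al. (2014) use Gaussian width in a related way, to bound an averaged Hessian. Building a probe from approximating subspaces at many scales is an idea of Hunt & Kaloshin (1999), who used it for embedding theorems.

## 6 Conclusion

For models with polynomial covering and approximation numbers, density ratio estimation error has an effect of order greater than one at almost every target, without correct specification. Over classes of VC dimension $d$, the critical order is $1+1/d$ and the critical rate exponent for proper learning is $\frac12+\frac1{2d}$. We have not determined what happens at these endpoints, or whether improper learners can do better.

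## Appendix

Appendix A proves two auxiliary lemmas. Appendices B to G prove the results of Sections 3 and 4 in order.

## A Two Lemmas

The first lemma shows that a Gaussian linear perturbation creates quadratic growth, at a cost set by the Gaussian width.

**Lemma 2** (Gaussian isolation). *Let* $T$ *be a compact metric space, and let* $a:T\to\mathbb R$ *and* $z:T\to\mathbb R^N$ *be continuous, with* $z(T)$ *inside a ball of radius* $R$. *Let* $\xi$ *be standard Gaussian, and put* $\Phi_\xi(t)=a(t)+\xi^\top z_t$ *and* $W=\mathbb E\max_t\xi^\top z_t$. *For every* $\gamma>0$, *with probability at least* $\exp(-\gamma W-\gamma^2R^2/2)$ *there is* $c\in T$ *such that*
$$\Phi_\xi(t)-\Phi_\xi(c)\ge\frac\gamma2|z_t-z_c|^2\qquad\text{for all }t\in T.\tag{6}$$

*Proof.* Translating $z$ changes neither $W$ nor (6), so assume $|z_t|\le R$.

First let $T$ be finite. Among points with the same $z_t$, keep one with the smallest $a(t)$. Let $\Omega_c$ be the set of $y\in\mathbb R^N$ for which $c$ is the unique minimizer of $\Phi_y(t)-\frac\gamma2|z_t|^2$. These sets partition $\mathbb R^N$ up to a null set. For $y\in\Omega_c$ and $y'=y-\gamma z_c$,
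$$\Phi_{y'}(t)-\Phi_{y'}(c)\ge\frac\gamma2\big(|z_t|^2-|z_c|^2\big)-\gamma z_c^\top(z_t-z_c)=\frac\gamma2|z_t-z_c|^2 .$$
Thus (6) holds on $\Omega_c-\gamma z_c$. These translates are disjoint, because $c$ is the unique minimizer of $\Phi_{y'}$ on its translate. Writing $c(\xi)$ for the cell containing $\xi$, their total Gaussian measure is
$$\mathbb E\exp\Big(\gamma\,\xi^\top z_{c(\xi)}-\frac{\gamma^2}2|z_{c(\xi)}|^2\Big)\ge\exp\Big(-\gamma W-\frac{\gamma^2R^2}2\Big),$$
by Jensen's inequality and $\mathbb E\min_t\xi^\top z_t=-W$.

For general $T$, take increasing finite subsets with dense union. With at least the stated probability, (6) holds on infinitely many of them. A limit point of the corresponding centers satisfies (6) on $T$. □

The second lemma builds a Gaussian perturbation that separates the elements of $\mathcal F$ down to scale $s$ and has size about $s^{-d}$ in $\mathcal G$.

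**Lemma 3.** *Suppose Assumption 2 holds and* $s\in(0,1/e]$. *There are bounded functions* $\psi_1,\dots,\psi_N$, *with* $1\le N\le Cs^{-2d}$, *such that the map* $\Psi v=(\langle\psi_i,v\rangle)_i$ *and the Gaussian function* $G=\sum_i\xi_i\psi_i$ *have the following properties.*

1. $|\Psi v|\le\|v\|$ *for all* $v\in L_2(P)$.
2. $|\Psi v|\ge\|v\|/(2\sqrt{\log(1/s)})-3s$ *for all* $v\in\mathcal F-\mathcal F$.
3. *For all* $\delta,\theta\in(0,1)$ *there is a continuous map* $\xi\mapsto\bar G\in\mathcal G$ *with*
$$\mathbb P(\|G-\bar G\|>\theta)\le\delta,\qquad\|\bar G\|_{\mathcal G}\le Cs^{-d}\sqrt{\delta^{-1}\log(1/(s\theta))}.$$

*Proof.* Put $K=As^{-2d}$. Assumption 2 passes to the closure $\mathcal F$. We may add the zero function to ensure $N\ge1$.

*Case b.* Take $\psi_i=e_i$. The kernel is bounded, so $1=\|e_i\|\le C\|e_i\|_{\mathcal G}$ and $N\le CK$. Item 1 is Bessel's inequality, and item 2 follows from $|\Psi v|\ge\|v\|-2s$. Since $\mathbb E\|G\|_{\mathcal G}^2\le K$, item 3 holds with $\bar G$ the radial projection of $G$ onto the $\mathcal G$-ball of radius $\sqrt{K/\delta}$.

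*Case a.* Set $B_0=\mathcal X$. Given $B_j$ with $p_j=P(B_j)>s^2$, apply the assumption to $B_j$ at radius $s/\sqrt{p_j}$. This gives a space $E_j\subset L_2(P)$ of functions supported on $B_j$, with
$$\dim E_j\le Kp_j^d\le Kp_j,\qquad\operatorname{dist}(f\mathbb I_{B_j},E_j)\le s\quad(f\in\mathcal F).$$
Let $(e_{ji})_i$ be an orthonormal basis of $E_j$, and put $B_{j+1}=\{x\in B_j:\sum_ie_{ji}(x)^2>2K\}$. Markov's inequality gives $p_{j+1}\le p_j/2$. Stop at the first $J$ with $p_J\le s^2$. Then $1\le J\le4\log(1/s)$.

Take as the $\psi$'s the functions $e_{ji}\mathbb I_{B_j\setminus B_{j+1}}$ for $j<J$. There are at most $2K$ of them, and their squares sum to at most $2K$ at every point.

Let $\Pi_j$ be the projection onto $E_j$, and let $v_j=v\mathbb I_{B_j\setminus B_{j+1}}$. Then $|\Psi v|^2=\sum_j\|\Pi_jv_j\|^2\le\|v\|^2$, which is item 1. For $v\in\mathcal F-\mathcal F$,
$$\|v_j\|^2=\langle v_j,v\mathbb I_{B_j}\rangle\le\|\Pi_jv_j\|\,\|v\|+2s\|v_j\|.$$
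Also $\|v\mathbb I_{B_J}\|^2\le s\|v\|$, since $|v|\le1$. Summing and applying Cauchy–Schwarz gives $\|v\|-s\le\sqrt J(|\Psi v|+2s)$, which implies item 2.

Finally, let $\bar G$ be $G$ clipped pointwise at $\pm t\sqrt{2K}$, where $t^2=2\log(2K/(\delta\theta^2))$. A standard normal variable $\zeta$ satisfies $\mathbb E(|\zeta|-t)_+^2\le e^{-t^2/2}$. Hence $\mathbb E\|G-\bar G\|^2\le2Ke^{-t^2/2}=\delta\theta^2$, and Markov's inequality gives item 3. □

## B Proof of Theorem 1

By Assumption 1 and Jensen's inequality, $\mathcal F$ has polynomial covering numbers in $L_2(P)$. It is therefore compact, and its diameter is at most one.

Let $\mathcal S_\kappa$ be the set of $g\in\mathcal G$ that satisfy (1) in place of $g_0$, for some $f^\star$ and some $c>0$. By compactness of $\mathcal F$, this set is a countable union of closed sets. It increases with $\kappa$ and is invariant under positive scaling.

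Fix $\kappa>d+1$ and $\delta\in(0,1)$. Steps 1 to 4 construct a random $U$ with
$$\|U\|_{\mathcal G}\le\delta,\qquad\mathbb P(g+U\notin\mathcal S_\kappa)\le\delta\quad\text{for every }g\in\mathcal G.\tag{7}$$

**Step 1: one perturbation for each scale.** Put $s_l=e^{-l^2}$ for $l\ge0$ and $\delta_l=\delta/(6l^2)$ for $l\ge1$. Apply Lemma 3 with $s=s_{l+2}$ to obtain $N_l$, $\Psi_l$ and independent Gaussian functions $G_l$. Since $12(l+2)\le e^{4l+4}$, item 2 gives
$$|\Psi_lv|\ge\frac{\|v\|}{12\,l}\qquad\text{for }v\in\mathcal F-\mathcal F\text{ with }\|v\|\ge s_l.\tag{8}$$

Define
$$Z_l=\sup_{v\in\mathcal F-\mathcal F}\frac{|\langle G_l,v\rangle|}{\max\{\|v\|,s_l\}}.$$
Cover $\mathcal F-\mathcal F$ at radius $s_l/\sqrt{N_l}$ by $\exp(\mathcal O(l^2))$ functions $\tilde v$. Item 1 gives
$$Z_l\le2\max_{\tilde v\ne0}\frac{|\langle G_l,\tilde v\rangle|}{\|\tilde v\|}+\frac{|\xi|}{\sqrt{N_l}},$$
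where each $\langle G_l,\tilde v\rangle/\|\tilde v\|$ is a centered Gaussian of variance at most one. So $\mathbb EZ_l\le C_0l$ for a constant $C_0\ge1$. Set
$$L_l=\frac{C_0l}{\delta_l},\qquad\theta_l=\frac{s_l}{2304\,l^2L_l\,s_{l-1}}.$$
Let $\bar G_l$ be given by item 3 with parameters $\delta_l,\theta_l$. Then $\|\bar G_l\|_{\mathcal G}\le\exp(dl^2+\mathcal O(l))$.

**Step 2: the amplitudes.** Choose $a\in(d,\kappa-1)$. For a small $\tau\in(0,1)$, put
$$\sigma_l=\tau^le^{-al^2},\qquad\lambda_l=\theta_l\sigma_l,\qquad U=\sum_{l\ge1}\sigma_l\bar G_l,$$
and set $\lambda_0=3\sigma_1L_1$.

Since $a>d$, the series converges uniformly, and $\|U\|_{\mathcal G}\le\delta$ for small $\tau$. For $l\ge2$ we have $\sigma_l/\sigma_{l-1}=\tau e^{-a(2l-1)}$, while $\theta_{l-1}/(3L_l)$ is $e^{-(2l-3)}$ divided by a polynomial in $l$. Since $a>1$, a small $\tau$ also ensures
$$\lambda_{l-1}\ge3\sigma_lL_l\qquad\text{for all }l\ge1.\tag{9}$$

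**Step 3: induction over scales.** Fix $g$, and let $\Phi(f)=\langle g+U,f\rangle$. Let $I_l$ be the event that some center $c\in\mathcal F$ satisfies
$$\Phi(f)-\Phi(c)\ge\lambda_l\|f-c\|\qquad\text{for all }f\in\mathcal F\text{ with }\|f-c\|>s_l.$$
This is a closed condition on $U$. The event $I_0$ holds vacuously. We claim that
$$\mathbb P(I_{l-1}\setminus I_l)\le3\delta_l.\tag{10}$$

Condition on all $G_j$ with $j\ne l$, and define
$$\Phi'=\Phi-\sigma_l\langle\bar G_l,\cdot\rangle,\qquad\Phi''=\Phi'+\sigma_l\langle G_l,\cdot\rangle.$$
The function $\Phi'$ is now deterministic. Pick a minimizer $f'$ of it. Put $r=s_{l-1}$ and $T=\{f\in\mathcal F:\|f-f'\|\le2r\}$.

Apply Lemma 2 on $T$ with offset $\Phi'/\sigma_l$, $z_f=\Psi_l(f-f')$ and $\gamma=1/(4rL_l)$. Here $R\le2r$ and $W\le2r\,\mathbb EZ_l\le2r\delta_lL_l$, so $\gamma W+\gamma^2R^2/2\le\delta_l$. Combine (6) with (8). Except with probability $\delta_l$, the function $\Phi''$ has a minimizer $c'$ on $T$ with
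$$\Phi''(f)-\Phi''(c')\ge\frac{\sigma_l\|f-c'\|^2}{1152\,l^2rL_l}\ge2\lambda_l\|f-c'\|\qquad(f\in T,\ \|f-c'\|>s_l).\tag{11}$$
Except with a further probability $2\delta_l$, we have $Z_l\le L_l$ and $\|G_l-\bar G_l\|\le\theta_l$.

Suppose these three events occur, and that $I_{l-1}$ holds with center $c$. If $\|f-c\|>r$, then (9) and $\theta_l\le L_l$ give
$$\Phi''(f)-\Phi''(c)\ge2\sigma_lL_l\|f-c\|,\qquad\Phi'(f)-\Phi'(c)\ge\sigma_lL_l\|f-c\|>0.$$
The second inequality forces $\|f'-c\|\le r$. Hence $c\in T$ and $\|c-c'\|\le3r$.

Any $f\notin T$ has $\|f-c\|>r$, and so $\|f-c'\|\le4\|f-c\|$. For such $f$,
$$\Phi''(f)-\Phi''(c')\ge\Phi''(f)-\Phi''(c)\ge\tfrac12\sigma_lL_l\|f-c'\|\ge2\lambda_l\|f-c'\|.$$
The last bound in (11) therefore holds for all $f\in\mathcal F$ with $\|f-c'\|>s_l$. Since $\Phi-\Phi''$ is $\lambda_l$-Lipschitz, $I_l$ holds with center $c'$. This proves (10).

**Step 4: growth.** By (10), all the events $I_l$ hold with probability at least $1-3\sum_l\delta_l\ge1-\delta$. On this event, let $c_l$ be their centers, and let $f^\star$ minimize $\Phi$. Then $\|f^\star-c_l\|\le s_l$.

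For $f\ne f^\star$, choose $l\ge1$ with $2s_l<\|f-f^\star\|\le2s_{l-1}$. Then $\|f-c_l\|>\|f-f^\star\|/2>s_l$, so
$$\Phi(f)-\Phi(f^\star)\ge\Phi(f)-\Phi(c_l)\ge\tfrac12\lambda_l\|f-f^\star\|.$$
Since $\lambda_l\ge\exp(-al^2-\mathcal O(l))$ and $a<\kappa-1$, we have $\inf_l\lambda_l/s_{l-1}^{\kappa-1}>0$. Thus $g+U\in\mathcal S_\kappa$, which proves (7).

**Step 5: a single probe.** Take independent $U_j$ satisfying (7) with $\delta=2^{-j}$ and $\kappa=d+1+1/j$, and let $U^\star=\sum_{j\ge1}U_j$. Fix $\kappa>d+1$. Conditioning on all summands except $U_j$ gives $\mathbb P(g+U^\star\notin\mathcal S_\kappa)\le2^{-j}$ for all large $j$. So, for every $g$, almost surely $g+U^\star\in\bigcap_{\kappa>d+1}\mathcal S_\kappa$.

The element $U^\star$ is a continuous function of countably many Gaussian vectors, so its law is tight. Conditioning it on a compact set of positive probability gives a probe. This proves (1). The function $f^\star$ is the unique minimizer, so it does not depend on $\kappa$.

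**Step 6: the excess risk.** Put $v=f_{\hat h}-f^\star$. Since $f^\star\in\mathcal F$, we have $\langle\hat g,v\rangle\le\epsilon_2$. Therefore
$$\mathcal E(\hat h)=\langle\hat g,v\rangle+\langle g_0-\hat g,v\rangle\le\epsilon_2+\epsilon_1\big(\mathcal E(\hat h)/c\big)^{1/\kappa}.\tag{12}$$
By Young's inequality, the last term is at most $\frac12\mathcal E(\hat h)+C\epsilon_1^{\kappa/(\kappa-1)}$. As $\kappa$ ranges over $(d+1,\infty)$, the exponent $\kappa/(\kappa-1)$ ranges over $(1,1+1/d)$. This proves (2). □

## C Proof of Lemma 1

*Item 1.* By Haussler (1995), a class of VC dimension $d$ has an $s$-cover of size at most $e(d+1)(2e/s^2)^d$ in $L_2$ of any probability measure. Both $|\ell_h-\ell_{h'}|$ and $|f_h-f_{h'}|$ are at most $|h-h'|$. This gives Assumption 1, and the span of the induced cover of $\{f_h\}$ gives Assumption 2a.

*Item 2.* A grid on the cube gives Assumption 1. Divide the cube into $\mathcal O(s^{-k/r})$ subcubes of side $cs^{1/r}$. At each center, take the $w$-derivatives of the loss of order less than $r$, as functions of $(x,y)$. By Taylor's theorem, their span approximates every $\ell_h$ uniformly within $s$. Conditional expectation preserves this approximation and does not increase the dimension.

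*Item 3.* Take a sufficiently regular wavelet space on $[0,1]^D$ with mesh $1/J$ (Giné & Nickl, 2016, Chapter 4). It has dimension $\mathcal O(J^D)$ and approximates bounded subsets of $H^\beta$ within $\mathcal O(J^{-\beta})$. Its elements satisfy $\|e\|_{H^\alpha}\le CJ^\alpha\|e\|$. With $J\asymp s^{-1/\beta}$, an $L_2(P)$-orthonormal basis has $\sum_i\|e_i\|_{H^\alpha}^2\le Cs^{-(2\alpha+D)/\beta}$. □

## D Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Up to rescaling,
$$f_w(x)=\eta(x)(1-w^\top x)_++(1-\eta(x))(1+w^\top x)_+.$$
We have $P(w^\top x=\pm1)=0$ for every $w$. By dominated convergence, $w\mapsto f_w$ is continuously differentiable from $\mathbb R^k$ to $L_2(P)$. Its $j$th partial derivative is $x_j$ times one of the slopes $-\eta$, $1-2\eta$, $1-\eta$. All three slopes are nonzero on a set of positive mass. Since $P$ has a density, the $k$ partial derivatives are linearly independent.

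Fix $w_0$, let $\psi_j$ be these bounded derivatives at $w_0$, and put $\Psi v=(\langle\psi_j,v\rangle)_j$. The Jacobian of $w\mapsto\Psi f_w$ at $w_0$ is an invertible Gram matrix. So, on a small closed ball around $w_0$,
$$|\Psi(f_w-f_{w'})|\ge c|w-w'|\ge c'\|f_w-f_{w'}\|.$$
Finitely many such balls cover $\{|w|\le1\}$. They express $\mathcal F$ as a finite union of compact pieces.

On each piece, apply Lemma 2 to the perturbation $\sum_j\xi_j\psi_j$ and let $\gamma\downarrow0$. It follows that, for almost every $g$, the function $\langle g,\cdot\rangle$ grows quadratically on each piece around that piece's minimizer. By Theorem 1 and Lemma 1, the global minimizer $f^\star$ is also unique for almost every $g$. On pieces containing $f^\star$ we have quadratic growth around $f^\star$. On the others, $\langle g,f-f^\star\rangle$ has a positive minimum. Hence (1) holds with $\kappa=2$, and (12) finishes the proof. □

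*Proof of Corollary 1.* Let $p'=p/(p-1)\in(1,2]$. Every $v=f_h-f_{h'}$ has $|v(x)|\in\{0\}\cup[b,1]$, so $\|v\|_{p'}^{p'}\le\|v\|^2/b$. This inequality extends to $\mathcal F-\mathcal F$ by continuity. Using Hölder's inequality in (12) gives
$$\mathcal E(\hat h)\le\epsilon_2+C\|\hat g-g_0\|_p\,\mathcal E(\hat h)^{(2-2/p)/\kappa}.$$
Young's inequality yields (3) with $\rho=\kappa/(\kappa-2+2/p)$, which ranges over $(1,\rho_{d,p})$. □

## E Proofs of Theorem 3 and Corollary 2

We use two standard facts. Let a class of functions be bounded by one, have uniformly polynomial covering numbers, and have second moments at most $\sigma^2\in[1/n,1]$. Let $S$ be its largest absolute difference between empirical and true means. Then:

- $\mathbb ES\le C(\sigma\sqrt{\log n/n}+\log n/n)$ (Giné & Guillou, 2001, Proposition 2.1).
- With probability at least $1-e^{-u}$, $S\le C(\mathbb ES+\sigma\sqrt{u/n}+u/n)$ (Talagrand's inequality; Giné & Nickl, 2016, Section 3.3).

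*Proof of Theorem 3.* Condition on $\hat g$, and put $t=\sqrt{\log(n/\delta)/n}$. Since $\mathcal E\le1$, we may assume $t\le1$. Apply the two facts to the functions $\hat g(\ell_h-\ell_{h'})/M$, with a union bound over dyadic $\sigma$. With probability at least $1-\delta$, for all $h,h'$,
$$\big|(\mathbb E_n-\mathbb E)\,\hat g(\ell_h-\ell_{h'})\big|\le CM\big(t\,\|\ell_h-\ell_{h'}\|_{L_2(\mathcal D_s)}+t^2\big),\tag{13}$$
where $\mathbb E_n$ is the mean over $S_{s2}$.

Take $h=\hat h$, and let $f_{h'}\to f^\star$. Empirical optimality and Assumption 3 give
$$\langle\hat g,f_{\hat h}-f^\star\rangle\le C\big(t\|f_{\hat h}-f^\star\|+t^2\big).$$
With (1), this yields $\mathcal E(\hat h)\le C(t+\epsilon_1)\mathcal E(\hat h)^{1/\kappa}+Ct^2$. Young's inequality gives (4), since $\rho=\kappa/(\kappa-1)<2$. □

*Proof of Corollary 2.* Regard $(x,y)$ as the instance, so that $P=\mathcal D$ and $f_h=\ell_h$. The proofs of items 1 and 2 of Lemma 1 apply unchanged, so (1) holds for almost every $g$. For such $g$, the $L_2$ norms of $\mathcal D$ and $g\mathcal D$ are equivalent. Apply (13) with unit weights under the sampling distribution. This gives $\mathcal E\le Ct\,\mathcal E^{1/\kappa}+Ct^2$, and we conclude as before. □

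## F Proof of Theorem 4

**Parameters.** Put $m_1=1/2$. Given $m_l$, choose a prime $q_l\ge\max\{11,m_l^{-l}\}$ and set
$$\beta_l=\min\{2,\ 8l\,q_l^{(1-d)/2}\},\qquad\Gamma_l=\frac{\beta_lm_l}{q_l},\qquad m_{l+1}=\min\Big\{\frac{\Gamma_l}4,\ \frac{2^{-l-1}}{(q_1\cdots q_l)^d}\Big\}.$$
Then $\Gamma_l$ decreases, and
$$\sum_{j>l}m_j\le\frac{\Gamma_l}2,\qquad\beta_l=q_l^{(1-d)/2+o(1)},\qquad\Gamma_l=q_l^{-(d+1)/2+o(1)}.\tag{14}$$

**The class.** Let $\mathcal A_l$ consist of the $q_l^d$ hyperplanes $\{(z,t):t=a^\top z+c\}$ in $\mathbb F_{q_l}^{d-1}\times\mathbb F_{q_l}$. For each word in $\mathcal A_1\times\dots\times\mathcal A_{l-1}$, take a separate copy of $\mathbb F_{q_l}^d$, called a *block* of level $l$. Give each such block mass $m_l$, spread uniformly. Level $l$ has total mass at most $2^{-l}$, and the remaining mass goes to one extra point. All labels equal $1$.

For $\omega\in\prod_l\mathcal A_l$, let $h_\omega$ be the indicator of the union, over $l$, of the hyperplane $\omega_l$ in block $(\omega_1,\dots,\omega_{l-1})$. Let $\mathcal H=\{h_\omega\}$.

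A shattered set must lie in blocks along one path. Including a point of level $l$ determines all earlier letters of $\omega$, so the set lies in one block. Among $d+1$ points of a block, either no hyperplane contains them all, or one lies in the affine hull of the others. In neither case are they shattered. On the other hand, $d$ affinely independent points with $t=0$ in the first block are shattered. So $\mathcal H$ has VC dimension $d$.

For a target $g$, the test risk of $h_\omega$ is $1-\langle g,h_\omega\rangle/\mathbb E_Pg$.

**A translate for each probe.** Let $U$ be any compactly supported random element of $L_\infty(P)$. For each item, we find a fixed $\bar g$ such that $\bar g+U$ lies in the stated set with positive probability. Both sets are invariant under positive scaling, so we may assume $\|U\|_\infty\le1$.

Independently of $U$ and across levels, draw a uniform ordered pair $(A_l,A_l')$ of distinct parallel hyperplanes in $\mathcal A_l$. In every block of level $l$, let $\bar g$ equal $8+\beta_l$ on $A_l$ and $8-\beta_l$ on $A_l'$. Let $\bar g=2$ everywhere else. Then $g=\bar g+U$ takes values in $[1,11]$. Write $\omega^\star=(A_1,A_2,\dots)$.

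Let $\Omega$ be the event that, for every $l$, the averages of $U$ over $A_l$ and $A_l'$ in block $(A_1,\dots,A_{l-1})$ differ by at most $\beta_l$.

For uniform $(z,t)$ in a block, the $q_l^{d-1}$ variables $t-a^\top z$ are pairwise independent. The centered conditional expectations of $U$ given these variables are therefore projections onto orthogonal subspaces. By Bessel's inequality, the average of $U$ over a uniform hyperplane has variance at most $q_l^{1-d}$. The difference of our two averages thus has second moment at most $4q_l^{1-d}$, and it never exceeds $2$ in absolute value. Chebyshev's inequality gives
$$\mathbb P(\Omega^c)\le\sum_l\frac1{16l^2}=\frac{\pi^2}{96}<\frac17.\tag{15}$$

On $\Omega$, consider block $(A_1,\dots,A_{l-1})$. The average of $g$ over $A_l$ exceeds its average over $A_l'$ by an amount in $[\beta_l,3\beta_l]$. The average over $A_l$ is at least $7+\beta_l$, while every hyperplane other than these two has average at most $3+12/q_l<5$. Moreover, level $j$ contributes between $0$ and $11m_j/q_j\le m_j$ to any $\langle g,h_\omega\rangle$.

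By (14), a first departure from $\omega^\star$ at level $l$ therefore lowers $\langle g,h_\omega\rangle$ by at least $\Gamma_l/2$. Hence, on $\Omega$,
$$\mathcal E(h_\omega)\ge\Gamma_l/22\qquad\text{whenever }(\omega_1,\dots,\omega_l)\ne(A_1,\dots,A_l).\tag{16}$$

**Item 1.** On $\Omega$, form $g_l$ by adding $5\beta_l$ to $g$ on $A_l'$ in block $(A_1,\dots,A_{l-1})$, and let $\hat g=g_l/\mathbb E_Pg$. If $\omega$ agrees with $\omega^\star$ through level $l$, changing its $l$th letter to $A_l'$ raises $\langle g_l,h_\omega\rangle$ by at least $2\Gamma_l-\Gamma_l/2>0$.

A minimizer $\hat h$ of $\tilde L(\cdot,\hat g)$ exists by compactness of $\prod_l\mathcal A_l$, and it must therefore satisfy (16). For this choice, $\epsilon_2=0$ and
$$\|\hat g-g_0\|_p\le5\beta_lq_l^{-1/p}=q_l^{-(d-1+2/p)/2+o(1)}.$$
By (14), $\mathcal E(\hat h)/\|\hat g-g_0\|_p^\rho\to\infty$ as $l\to\infty$ whenever $\rho>\rho_{d,p}$. By Fubini's theorem, we can fix the pairs $(A_l,A_l')$ so that $\Omega$ has positive probability over $U$. This proves item 1.

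**Item 2.** Condition on $U$, on the pairs at all other levels, and on the unordered pair $\{A_l,A_l'\}$. The two orders give targets $g,g'$ with values in $[1,11]$ and $\|g-g'\|^2\le8\beta_l^2/q_l$. The $\chi^2$-divergence between their test distributions is at most $C\beta_l^2/q_l$. The training distribution and the labels are the same under both.

For a small absolute constant $c$, take
$$n_l=\lfloor cq_l/\beta_l^2\rfloor=q_l^{d+o(1)}.$$
The two laws of the samples of size $n_l$ are then within total variation distance $1/2$. Let $\pi_l$ be the probability, given $U$ and all the pairs, that the $l$th letter of $\hat h_{n_l}$ is not $A_l$. The two-point testing bound gives $\mathbb E\pi_l\ge1/4$, and so $\mathbb P(\pi_l\ge1/8)\ge1/7$.

It follows that $\pi_l\ge1/8$ infinitely often with probability at least $1/7$. By (15), this event and $\Omega$ occur together with positive probability. On their intersection, (16) gives, for infinitely many $l$,
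$$\mathbb E\,\mathcal E(\hat h_{n_l})\ge\Gamma_l/176=n_l^{-(d+1)/(2d)+o(1)},$$
where the expectation is over the samples and the learner. Fixing the pairs by Fubini's theorem proves item 2. □

## G Proof of Theorem 5

Put $z_h=(\langle\varphi_j,f_h\rangle)_j$, and let $T\subset\mathbb R^N$ be the closure of these vectors. Then $\tilde L(h,g_\alpha)=\alpha^\top z_h$. Since $\|f_h-\frac12\|\le\frac12$, the set $T$ lies in a ball of radius $1/2$. This also gives $W\le\sqrt N/2$.

Apply Lemma 2 with $a(z)=\bar\alpha^\top z/\sigma$ and $\gamma=\delta/(W+1)$. The failure probability is at most $\gamma W+\gamma^2/8\le\delta$. On success, some $z^\star\in T$ satisfies
$$\mathcal E_\alpha(h)=\alpha^\top(z_h-z^\star)\ge\frac{\sigma\gamma}2|z_h-z^\star|^2\qquad\text{for all }h.$$
For every $\alpha'$ we then have
$$\mathcal E_\alpha(h)\le\mathcal E_{\alpha'}(h)+|\alpha-\alpha'|\,|z_h-z^\star|\le\mathcal E_{\alpha'}(h)+\frac{|\alpha-\alpha'|^2}{\sigma\gamma}+\frac12\mathcal E_\alpha(h).$$
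Since $|\alpha-\alpha'|=\|g_\alpha-g_{\alpha'}\|$, this is (5).

Letting $\delta\downarrow0$ shows that a finite constant exists for Gaussian-almost every $\alpha$, and hence for Lebesgue-almost every $\alpha$. Normalizing $g_\alpha$ changes only that constant. □
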